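# Statistical Verification under Every Log-Concave Feature Law

Claude

*Autonomous unpublished manuscript*

## Abstract

How many private examples certify a near-optimal predictor when the features are not Gaussian? We consider protocols that are complete under Massart noise and sound for arbitrary labels. For rules on a fixed number of Gaussian projections, Chen showed that the cost is dimension independent, $\Theta(\sqrt d)$, or $\Theta(d)$.

We classify this cost for every isotropic log-concave feature law. Two conditional programs give the exact accuracies at which it passes from $O(\log d)$ to $\widetilde\Theta(\sqrt d)$ and then to $\Theta(d)$. No other dimension exponent occurs. If the law is unknown and only promised to be isotropic log-concave, two related programs separate the costs $O(1)$, $\Theta(\sqrt d)$, and $\Theta(d)$. The protocols use one message from a prover holding $O(d)$ examples. The lower bounds hold against all interactive protocols.

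For halfspaces, the two Gaussian noise thresholds are universal: they are the thresholds of every known symmetric log-concave law. When that law is unknown, dimension-independent verification ends at the smaller noise rate $0.0933\ldots$, determined by the Laplace distribution. Known Laplace features exhibit a fourth cost, $\Theta(\log d)$. All results concern sample complexity at fixed accuracy.

## 1 Introduction

A verifier receives a predictor from an untrusted source and must rule out a better one. Under Gaussian features, Chen [Che26] determined the dimension cost of this task for all totally bounded families of projection rules. The proof rests on one property of the Gaussian: outside the coordinates that the prover reveals, every competitor sees an independent normal variable.

That property fails for a cube, a simplex, or a product of Laplace laws. A competitor can use a skewed or heavy-tailed direction that depends nonlinearly on the revealed coordinates. Beyond the Gaussian, [Che26] gives one upper bound, for halfspaces under a small perturbation of the potential. We show that the whole classification holds under log-concavity alone.

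**Theorem 1.1 (Main classification, informal).** *Fix a totally bounded family of rules on $\mathbb R^k$, a Massart allowance in $(0,1/2)$, and an accuracy $\varepsilon$. Each of the following two promises determines critical accuracies $J_0\ge J_1\ge0$, and the private sample complexity is as shown.*

| accuracy | any known isotropic log-concave law | unknown isotropic log-concave law |
|---|---|---|
| $\varepsilon>J_0$ | $O(\log d)$ | $O(1)$ |
| $J_1<\varepsilon<J_0$ | $\Omega(\sqrt d)$ and $O(\sqrt{d\log d})$ | $\Theta(\sqrt d)$ |
| $\varepsilon<J_1$ | $\Theta(d)$ | $\Theta(d)$ |

### 1.1 Consequences of the classification

**The Gaussian thresholds are universal.** Gaussian halfspaces change cost at two noise rates, $\eta_c\approx0.1195$ and $\eta_\dagger$. The same two numbers separate the exponents $0$, $1/2$, and $1$ for every known centrally symmetric log-concave density (Theorem 4.1). This includes the uniform law on any symmetric convex body.

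**Knowledge of the features changes the phases.** If the symmetric law is unknown, dimension-independent verification is possible exactly up to $\eta_L\approx0.0933$. With an isotropy promise, a square-root phase follows. Without it, the cost jumps directly to $\Theta(d)$.

**There is a fourth regime.** For known Laplace features and $\eta_L<\eta\le\eta_c$, the cost is $\Theta(\log d)$. The verifier must identify which coordinate hides the improvement.

### 1.2 Relation to prior work

PAC verification was introduced in [GRSY21]. The closest results are compared below.

| Work | Features | Result |
|---|---|---|
| [MS26] | Arbitrary | Square-root lower bound in VC dimension, agnostic completeness |
| [BDFP26] | Fixed reference law | Identity-testing bounds with a quadratic gap; reductions to and from verification |
| [GKSV26] | Gaussian | Polynomial-sample certification of Massart halfspaces |
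| [DKM26] | Log-concave | Polynomial-sample robust and testable learning of projection rules |
| [Che26] | Gaussian | Three-regime classification |
| [Che26] | Unknown, Hessian near $I$ | $\widetilde O(\sqrt d/\varepsilon)$ for halfspaces below $\eta_\dagger$ |
| This work | Log-concave, known or unknown | Critical accuracies and matching dimension exponents |

The allocation programs and the use of scalar and mean-norm tests come from [Che26]. Its halfspace bound also tracks $\varepsilon$, which our general bounds do not. Simulating an honest prover at a fixed null is the reduction of [MS26].

The central limit theorem for convex sets [Kla07] says that most directions are nearly Gaussian. Soundness concerns every competitor, so we instead split each one into a searchable head and a Gaussian tail. This follows the regularity lemmas for halfspaces under product laws [Ser07, GOWZ10].

Our split uses the recent proof of the Kannan–Lovász–Simonovits conjecture [BKL26]; see also [BK26]. Cumulant bounds are central to [BKL26], and [DKM26] also applies isoperimetry to moment tensors. Our lower bounds use hidden directions as in [DKS17] and second-order concentration as in [BCG17].

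## 2 Model and Preliminaries

Fix $k\ge1$, $0<\eta<1/2$, and a nonempty family $\mathcal F$ of Borel rules $\mathbb R^k\to\{-1,1\}$ that is totally bounded in Gaussian disagreement. A *frame* is a matrix with orthonormal columns. The class $\mathcal H_d$ consists of the predictors $x\mapsto f(W^\top x)$, where $f\in\mathcal F$ and $W$ is a $d\times k$ frame.

Write $E_h=\mathbf 1\{Y\ne h(X)\}$, $R(h)=\mathbb E E_h$, and $\mathrm{OPT}=\inf_{h\in\mathcal H_d}R(h)$. Then

$$R(h)-R(h')=\mathbb E\big[(2E_h-1)\mathbf 1\{h(X)\ne h'(X)\}\big].\tag{2.1}$$

**Definition 2.1 (Verification).** Let $\mathcal M$ be a set of laws on $\mathbb R^d$. A verifier draws independent examples, interacts with a prover, and either rejects or outputs a predictor.

- *Soundness.* If the feature law lies in $\mathcal M$, then for all labels and provers, an output of risk above $\mathrm{OPT}+\varepsilon$ has probability at most $1/4$.
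- *Completeness.* Suppose also that $\mathbb P(Y\ne h_*(X)\mid X)\le\eta$ for some $h_*\in\mathcal H_d$. Then an honest prover with its own independent examples secures an output of risk at most $\mathrm{OPT}+\varepsilon$ with probability at least $3/4$.

Let $m(\mathcal M,\varepsilon)$ be the least worst-case number of verifier examples. Computation and communication are unrestricted.

**Log-concave laws.** *Isotropic* means mean zero and identity covariance. We use the following facts about isotropic log-concave vectors $X\in\mathbb R^d$.

**(F1)** Marginals, conditionals on coordinates, and products are log-concave. In fixed dimension, isotropic log-concave laws have uniformly bounded densities and uniformly exponential tails. They form a compact set in total variation, on which all moments are continuous. In dimension one, the density is at most $1$, and a half-line containing the mean has probability at least $1/e$ [LV07, CS10].

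**(F2)** $\operatorname{Var}F(X)\le C\,\mathbb E|\nabla F(X)|^2$ for a universal $C$ [BKL26]. Together with the equivalence of polynomial moments [CW01], this gives, for an independent copy $\widetilde X$,

$$\mathbb E(|X|^2-d)^4+\mathbb E(X\cdot\widetilde X)^4\le Cd^2.\tag{2.2}$$

**(F3)** For large $d$, a matrix whose rows are at most $d$ independent copies of $X$ has operator norm at most $C\sqrt d$ with probability at least $0.99$ [ALPT10].

**Lemma 2.2 (Uniform nets).** *For each $\gamma>0$ there is $\zeta>0$ with the following property. For every isotropic log-concave $X$, rule $g\in\mathcal F$, frame $M$, and matrix $M'$ with $\|M-M'\|_F\le\zeta$,*

$$\mathbb P\big(g(M^\top X)\ne g(M'^\top X)\big)\le\gamma.$$

*Moreover, one subset of $\mathcal H_d$ of size $e^{O(d)}$ is a disagreement $\gamma$-net under all these laws.*

*Proof.* For $\zeta\le1/2$, the vectors $M^\top X$ and $M'^\top X$ have density and second moment at most $C_k$. Sets of small Gaussian measure therefore have uniformly small probability under their laws.

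Take a fine finite net of $\mathcal F$. For each net rule choose a Lipschitz function within $1/2$ of it outside a set of small Gaussian measure. Disagreement requires that one of the two points lie in an exceptional set, or that the Lipschitz function change by at least $1$. The latter has probability $O(\zeta^2)$. For the last claim, combine the rule net with a $\zeta$-net of frames. □

Empirical risk minimization on this net learns to any fixed excess risk from $O(d)$ examples. Under Massart noise, excess risk is at least $1-2\eta$ times the disagreement with $h_*$. The same learner therefore attains any fixed disagreement.

## 3 The Log-Concave Classification

What can a competitor hide, and where? Let $\nu$ be an isotropic log-concave law of $(U,Z)\in\mathbb R^{2k}\times\mathbb R^k$. Think of $U$ as revealed and $Z$ as hidden, and let $T$ be the first $k$ coordinates of $U$. A *comparison* consists of $f,g\in\mathcal F$ and matrices $A\in\mathbb R^{2k\times k}$, $B\in\mathbb R^{k\times k}$ with $A^\top A+B^\top B=I$. Its disagreement indicator is

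$$D=\mathbf 1\{g(A^\top U+B^\top Z)\ne f(T)\}.$$

An *allocation* is a measurable function $e(U,Z)\in[0,1]$, and its *gain* is $\mathbb E[(2e-1)D]$. Taking suprema over comparisons and allocations, define

$$\Gamma_0(\nu)=\sup\{\text{gain}:\ \mathbb E[e\mid U]=\eta\},$$

$$\Gamma_1(\nu)=\sup\{\text{gain}:\ \mathbb E[e\mid U]=\eta,\ \mathbb E[Ze\mid U]=0\}.$$

The second program is defined only when $\mathbb E[Z\mid U]=0$.

For a **known law** $\mu$, let $\mu_O$ be the law of $O^\top X$ and put

$$J_j(\mu)=\sup_{O\text{ a }d\times2k\text{ frame}}\Gamma_j\big(\mu_O\otimes N(0,I_k)\big).$$

The hidden coordinates here are independent Gaussians, whatever $\mu$ is.

For an **unknown law**, call a sequence $\mathcal D=(\mathcal D_n)_{n\ge1}$ a *closed family* if each $\mathcal D_n$ is a nonempty weakly closed set of isotropic log-concave laws on $\mathbb R^n$, and $\mathcal D$ is preserved by orthonormal projections and by products with $N(0,1)$. Rotations count as projections. Examples are all isotropic log-concave laws, the symmetric ones, and the Gaussians alone. Put

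$$J_j(\mathcal D)=\sup\{\Gamma_j(\nu):\nu\in\mathcal D_{3k},\ \Gamma_j(\nu)\text{ is defined}\}.$$

**Theorem 3.1 (Critical accuracies).** *Fix $\mathcal F,k,\eta$ and $\gamma>0$. There are $c,C>0$ such that the following bounds hold for all $d\ge C$, all isotropic log-concave $\mu$ on $\mathbb R^d$, and all $\varepsilon\in(0,1)$. In the last column $\mathcal D$ is any closed family, on which the constants may also depend. Each column uses its own $J_0,J_1$.*

| condition | $m(\{\mu\},\varepsilon)$ | $m(\mathcal D_d,\varepsilon)$ |
|---|---|---|
| $\varepsilon\ge J_0+\gamma$ | $\le C\log d$ | $\le C$ |
| $\varepsilon\ge J_1+\gamma$ | $\le C\sqrt{d\log d}$ | $\le C\sqrt d$ |
| $\varepsilon\ge\gamma$ | $\le Cd$ | $\le Cd$ |
| $\varepsilon\le J_0-\gamma$ | $\ge c\sqrt d$ | $\ge c\sqrt d$ |
| $\varepsilon\le J_1-\gamma$ | $\ge cd$ | $\ge cd$ |

*The upper bounds are attained by proper verifiers that receive one message from a prover with $Cd$ examples. The lower bounds permit any interaction and any Boolean output.*

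The third row follows from Lemma 2.2. We prove the first two next, and the last two in Appendix B.

### 3.1 A dictionary of non-Gaussian directions

Let $\kappa_j$ be the $j$th cumulant tensor of $\mu$, and put

$$K_j=\{\kappa_j(v_1,\dots,v_{j-1},\cdot):|v_i|\le1\}\subset\mathbb R^d.$$

A direction nearly orthogonal to $K_3,\dots,K_\ell$ has small joint cumulants of orders $3$ through $\ell$ with all other directions. These sets can span $\mathbb R^d$, so the prover cannot reveal them at once. They are nevertheless small enough to search.

**Lemma 3.2 (Dictionary).** *For $j\ge3$ and $s>0$, the set $K_j$ has radius at most $C_j$ and contains an $s$-net of size at most $d^{C_j/s^2}$.*

The proof is in Appendix A.1.

### 3.2 The certificate

Let $h(x)=f(V^\top x)$ be a candidate and $h'(x)=g(W^\top x)$ a competitor. Let $S$ be a subspace containing the columns of $V$, with $2k\le\dim S\le d-k$. Write $W_\perp=W-\Pi_SW$. Functions on $S$ are evaluated at $\Pi_SX$. Consider three conditions, where $\phi$ ranges over all $1$-Lipschitz functions $S\to[0,1]$:

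**(a)** $\mathbb E[\phi\,(E_h-\eta)]\le t$;

**(b)** $|W_\perp^\top\mathbb E[X\phi]|\le t$ and $|W_\perp^\top\mathbb E[X\phi E_h]|\le t$;

**(c)** $|W_\perp^\top u|\le t$ for all $u\in K_j$ with $3\le j\le1/t$.

**Lemma 3.3 (Soundness of the conditions).** *For every $\gamma>0$ there is $t>0$, independent of dimension, feature law, and labels, such that $R(h)-R(h')$ is at most*

- *$J_0(\mu)+\gamma$ under (a) and (c);*
- *$J_1(\mu)+\gamma$ under (a), (b), and (c).*

*For $\mu\in\mathcal D_d$, the same holds without (c), with $J_j(\mathcal D)$ in place of $J_j(\mu)$ and with $t$ depending on $\mathcal D$.*

*Proof.* Closing $\mathcal F$ in Gaussian disagreement changes no program, so assume it is compact. Suppose there are counterexamples with $t_n\to0$.

*Reduction to fixed dimension.* In each counterexample choose a $2k$-frame $O$ in $S$ that starts with $V$ and whose span contains the columns of $\Pi_SW$. Choose a $k$-frame $N\perp S$ whose span contains the columns of $W_\perp$. Then $W=OA_n+NB_n$ and $W_\perp=NB_n$.

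Let $\nu_n$ be the law of $(U,Z)=(O^\top X,N^\top X)$, and set $e_n=\mathbb E[E_h\mid U,Z]$. By (2.1), $R(h)-R(h')$ is the gain of $e_n$ under $\nu_n$.

*Passage to a limit.* Along a subsequence, $\nu_n\to\nu$ in total variation, the rules and matrices converge, and $e_n\to e$ weak-star in $L^\infty(\mathbb R^{3k})$. Lemma 2.2 gives $D_n\to D$ in $L^1(\nu)$. The gains therefore converge to the gain of $e$.

Condition (a) gives $\mathbb E[e\mid U]\le\eta$. Since second moments are bounded, condition (b) passes to the limit and gives

$$\mathbb E[B^\top Z\mid U]=\mathbb E[B^\top Z\,e\mid U]=0.$$

Under (c), every joint cumulant of order at least three involving a coordinate of $B^\top Z$ vanishes. By isotropy and the finiteness of the moment generating function near zero, $B^\top Z$ is then Gaussian and independent of $U$.

*Feasibility.* Let $Z'$ be the projection of $Z$ onto the column space of $B$. Replace $Z-Z'$ by an independent standard Gaussian on the complementary space, and replace $e$ by $\mathbb E[e\mid U,Z']$. This preserves the gain, the law of $U$, and membership in a closed family. The conclusions about $B^\top Z$ now hold for $Z$.

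Next replace $e$ by $e+\lambda(U)(1-e)$, with $\lambda(U)\in[0,1]$ chosen to make $\mathbb E[e\mid U]=\eta$. The gain does not decrease. Under (b), the first moment remains zero. The limiting gain is thus at most $\Gamma_j(\nu)$, with $j=1$ when (b) is assumed and $j=0$ otherwise.

For a closed family, this is at most $J_j(\mathcal D)$, a contradiction. Under (c), we have $\nu=\nu^U\otimes N(0,I_k)$. For such products the constraints can be imposed separately at every $u$. Hence

$$\Gamma_j(\nu)\le\Gamma_j\big(\nu_n^U\otimes N(0,I_k)\big)+2\,\mathrm{TV}(\nu^U,\nu_n^U)\le J_j(\mu_n)+o(1),$$

again a contradiction. □

### 3.3 A tree of revealed subspaces

Different competitors need different subspaces $S$. The verifier therefore tests many at once, using the following estimate from Appendix A.2.

**Lemma 3.4 (Simultaneous norm tests).** *Fix $s>0$, functions $\omega_1,\dots,\omega_M$ of an example with values in $[0,1]$, and vectors $c_i$ of norm at most $2$. Suppose $\log M=O(\log d)$ and $d$ is large. With probability at least $0.95$, $O_s(\sqrt{d\log(2M)})$ examples estimate every $|\mathbb E[X\omega_i]-c_i|^2$ within $s^2$.*

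*Proof of the upper bounds in Theorem 3.1.* Take $t\le\min\{\gamma,1/3\}$ from Lemma 3.3 and put $s=t/5$. For a known law, let $\mathcal N$ be an $s$-net of $\bigcup_{3\le j\le1/t}K_j$ from Lemma 3.2. For an unknown law, let $\mathcal N=\varnothing$. Let $L\ge2$ be a constant bounding the norms in $\mathcal N$, and put $r=\lceil kL^2/s^2\rceil$.

For each subspace $S$, fix a finite set $\Phi(S)$ of functions $S\to[0,1]$ that approximates every $1$-Lipschitz such function within $s$ in $L^2$, under every isotropic law. By Arzelà–Ascoli and Chebyshev's inequality, its size can depend only on $s$ and $\dim S$.

*The message.* The prover sends a candidate $h$ and a $2k$-dimensional root subspace containing its frame. The root generates a tree of depth $r$.

In the $J_1$ protocol, the message includes, at each node $S$ and for each $\phi\in\Phi(S)$, claimed values of $\mathbb E[X\phi]$ and $\mathbb E[X\phi E_h]$. Each claim must have norm at most $2$. The $J_0$ protocol has no claims.

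A vector is *offered at $S$* if it lies in $\mathcal N$ or is claimed at $S$. The children of $S$ are the spaces $S+\mathbb Ru$ for offered $u$. The number $M$ of pairs $(S,\phi)$ is $d^{O(1)}$ for a known law and $O(1)$ for an unknown law.

*The tests.* After receiving the message, the verifier estimates every $\mathbb E[\phi(E_h-\eta)]$ within $s$ and requires each estimate to be at most $2s$. By Hoeffding's inequality, $O(\log(2M))$ examples suffice with probability at least $0.95$.

It also applies Lemma 3.4 to the claims, requiring each estimated squared error to be at most $2s^2$. It outputs $h$ if all tests pass. These are the stated sample counts.

*Soundness.* Suppose all estimates are accurate and the verifier accepts. Fix a competitor with frame $W$, and start at the root. Whenever an offered $u$ has $|W_\perp^\top u|>s$, move to the child $S+\mathbb Ru$.

Each move increases $\|\Pi_SW\|_F^2$ by more than $s^2/L^2$. This quantity is at most $k$, so the walk stops at depth less than $r$. For large $d$, the final node has dimension at most $d-k$.

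At that node, (a) holds with bound $3s+s$. For a known law, (c) holds with bound $2s$. Any claims are within $2s$ of their true values, and isotropy gives $|\mathbb E[X\omega]|\le\|\omega\|_2$ for every $\omega$. In the $J_1$ protocol, (b) therefore holds with bound $s+2s+s$. Lemma 3.3 bounds the competitor's improvement by $J_j+\gamma\le\varepsilon$.

*Completeness.* The prover learns $h$ with disagreement at most $s$ from $h_*$. Since $\mathbb E[E_h\mid X]\le\eta+\mathbf 1\{h\ne h_*\}$, every scalar expectation is at most $s$.

It then builds the tree level by level, with a fresh batch at each level. The vectors $X\phi$ and $X\phi E_h$ have covariance at most $I$. For such vectors, the mean estimator of [LM19] has error $O(\sqrt{(d+\log(1/\beta))/n})$ with probability $1-\beta$. Thus $O(d)$ examples make the candidate accurate and all claims correct within $s$, with probability at least $0.9$. If the verifier's estimates are also accurate, every test passes. □

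### 3.4 Matching obstructions

For a known law, the adversary may change only labels. It evaluates a near-optimal allocation on a random projection of $X$. That projection is not exactly Gaussian, and Appendix B.2 shows that the discrepancy cannot be detected with $cd$ examples.

For an unknown law, the adversary plants the law $\nu$ itself in a random subspace. Its exponential tails can make the $\chi^2$-divergence infinite. Appendix B.3 handles them without a logarithmic loss.

## 4 Universal Noise Thresholds for Halfspaces

Take $k=1$ and $\mathcal F=\{\operatorname{sign}\}$. For $G\sim N(0,1)$, let $M_j(u)$ be the maximum of $\mathbb E[e(G)\mathbf 1\{G<-u\}]$ over $0\le e\le1$ with $\mathbb Ee=\eta$, and with $\mathbb E[Ge]=0$ when $j=1$. Put

$$F_j(u)=2M_j(u)-\mathbb P(G>u).$$

We use three Gaussian facts from [Che26, Section 3.1 and Appendix D]. The optimizers can be chosen measurably in $u$. For $\eta<1/4$, each $F_j$ changes sign once on $[0,\infty)$, from negative to positive. Finally,

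$$\int_0^\infty F_0\le0\iff\eta\le\eta_c,\qquad\int_0^\infty F_1\le0\iff\eta\le\eta_\dagger,\tag{4.1}$$

where $\eta_c=\mathbb P(G>\sqrt{2\log2})<\eta_\dagger<1/4$.

Let $\eta_L\approx0.0933$ be the unique root in $(0,1/2)$ of

$$2\eta\Big(1+\log\frac1{2\eta}\Big)=\frac12.$$

**Theorem 4.1 (Halfspace phases).** *Fix $\eta$ and a sufficiently small accuracy depending only on $\eta$. Homogeneous halfspaces have the following private sample complexities. Here "symmetric" means centrally symmetric.*

1. *For any known symmetric log-concave density, the cost is $O(\log d)$ if $\eta\le\eta_c$. It lies between $c\sqrt d$ and $C\sqrt{d\log d}$ if $\eta_c<\eta\le\eta_\dagger$, and is $\Theta(d)$ if $\eta>\eta_\dagger$. The constants do not depend on the density.*
2. *For the product Laplace law and $\eta_L<\eta\le\eta_c$, the cost is $\Theta(\log d)$.*
3. *For an unknown isotropic symmetric log-concave law, there is $\eta_*\in(\eta_L,\eta_\dagger]$ such that the cost is $O(1)$ if $\eta\le\eta_L$, $\Theta(\sqrt d)$ if $\eta_L<\eta\le\eta_*$, and $\Theta(d)$ if $\eta>\eta_*$.*
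4. *For an unknown symmetric log-concave density of arbitrary covariance, the cost is $O(1)$ if $\eta\le\eta_L$ and $\Theta(d)$ otherwise.*

We prove part 1 here. Appendix C proves the rest.

**Lemma 4.2 (Reflection).** *For $u\ge0$ and $j\in\{0,1\}$, we have $F_j(-u)\le F_j(u)$.*

*Proof.* Put $q=\mathbb P(|G|<u)$. We must show $M_j(u)\ge M_j(-u)-q/2$. Take an optimizer $e$ for $M_j(-u)$, and let $w$ be its mass on $|G|<u$. If $w\le q/2$, the same $e$ proves the claim.

Otherwise, the even function $\min\{e(G),e(-G)\}$ has mass at least $2w-q$ on $|G|<u$. The even function $1-\max\{e(G),e(-G)\}$ has mass at least

$$1-q-2(\eta-w)\ge2w-q$$

on $|G|>u$. Subtract a multiple of the first on the inner region and add a multiple of the second on the outer region, moving mass $2w-q$. Both constraints are preserved, and the mass on $G<-u$ increases by $w-q/2$. □

*Proof of Theorem 4.1(1).* Invertible linear maps preserve the class, so assume $\mu$ is isotropic. A competitor in the program is $\operatorname{sign}(a\cdot U+\sigma G)$, where we may take $\sigma\ge0$. If $\sigma=0$, its gain is $(2\eta-1)\mathbb P(D=1)\le0$. Otherwise its best gain is

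$$\mathbb E F_j\big(\operatorname{sign}(T)\,a\cdot U/\sigma\big)\le\mathbb EF_j\big(|a\cdot U|/\sigma\big).$$

Suppose $\eta$ is at most the corresponding threshold in (4.1). If $a=0$, the right side is $F_j(0)\le2\eta-1/2<0$. If $a\ne0$, symmetry and log-concavity give $|a\cdot U|/\sigma$ a nonincreasing density $p$. Let $u_0$ be the sign change of $F_j$. Then

$$\int_0^\infty pF_j\le p(u_0)\int_0^\infty F_j\le0.$$

Thus $J_j(\mu)=0$.

Above the threshold, use the competitor $\operatorname{sign}(T\cos\theta+G\sin\theta)$. Since $|F_j(u)|\le\mathbb P(G>u)$, dominated convergence gives

$$\theta^{-1}\,\mathbb EF_j(|T|\cot\theta)\longrightarrow2p_T(0)\int_0^\infty F_j>0\qquad(\theta\downarrow0).$$

The supremum of this gain over $\theta$ is positive and lower semicontinuous in the law of $T$. By compactness in (F1), it is bounded below uniformly in $\mu$. Theorem 3.1 finishes the proof. □

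## 5 Conclusion

The three dimension exponents of verification persist under log-concavity, whether or not the law is known. A known law permits a search over its non-Gaussian directions, after which only Gaussian concealment remains. An unknown law lets the adversary choose the hidden distribution, which lowers the dimension-independent threshold for halfspaces.

We have not determined whether the factor $\sqrt{\log d}$ in the middle regime is necessary, nor the value of $\eta_*$. We make no claim about running time or optimal accuracy dependence.

## A The dictionary and the norm test

### A.1 Proof of Lemma 3.2

Let $\Lambda(z)=\log\mathbb Ee^{z\cdot X}$, and write $\mathbb E_zF=\mathbb E[Fe^{z\cdot X-\Lambda(z)}]$. For a symmetric tensor $H$ of order $n$, define the Appell polynomial

$$p_H(x)=\big\langle H,\nabla_z^ne^{z\cdot x-\Lambda(z)}\big|_{z=0}\big\rangle.$$

For $n\ge1$, it has mean zero and satisfies $\partial_ip_H=n\,p_{H(e_i,\cdot)}$. Induction with (F2) gives $\|p_H\|_2\le C_n\|H\|_F$. By duality,

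$$\big\|\nabla_z^n\mathbb E_zF\big|_{z=0}\big\|_F\le C_n\|F\|_2.\tag{A.1}$$

Taking $F=u\cdot X$ yields

$$\|\kappa_j(u,\cdot)\|_F\le C_j|u|,\tag{A.2}$$

which also bounds the radius of $K_j$.

For a matrix $M$, we have

$$\langle M,\nabla^2\Lambda(z)\rangle=\mathbb E_z[X^\top MX-\operatorname{tr}M]+\operatorname{tr}M-\nabla\Lambda(z)^\top M\nabla\Lambda(z).$$

Differentiate $j-2$ times at zero. By (A.1) and (F2), the first term contributes norm at most $C_j\|M\|_F$. By the Leibniz rule, the last contributes a sum of images of $M$ under tensor products of two operators bounded in (A.2). Therefore

$$\|\kappa_j(M,\cdot)\|_F\le C_j\|M\|_F.\tag{A.3}$$

View $B_i=\kappa_j(e_i,\cdot)$ as a $d\times d^{j-2}$ matrix. Equations (A.2) and (A.3) bound $\|\sum_iB_iB_i^\top\|_{\rm op}$ and $\|\sum_iB_i^\top B_i\|_{\rm op}$ by $C_j^2$. For standard Gaussian $G$, the matrix Gaussian series inequality [Tro15, Theorem 4.1.1] gives

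$$\mathbb E\sup_{u\in K_j}G\cdot u\le\mathbb E\Big\|\sum_iG_iB_i\Big\|_{\rm op}\le C_j\sqrt{2\log(d+d^{j-2})}.$$

By Sudakov's inequality, an $s$-separated subset of $K_j$ has logarithmic size at most $C_j's^{-2}\log d$. A maximal one is the required net. □

### A.2 Proof of Lemma 3.4

Put $a=\log(100M)$ and $n=\lceil C_s\sqrt{da}\,\rceil$, so $a\le n\le d$ for large $d$. Fix a test and write $\xi=\mathbb E[X\omega_i]-c_i$. Let $\zeta,\zeta'$ be the errors of the empirical means on two independent batches of size $n$. The observable statistic $\langle\xi+\zeta,\xi+\zeta'\rangle$ differs from $|\xi|^2$ by

$$\langle\xi,\zeta\rangle+\langle\xi+\zeta,\zeta'\rangle.$$

For fixed $v$, the variable $(v\cdot X)\omega_i$ has subexponential norm at most $C|v|$. Bernstein's inequality bounds its empirical error by $C|v|\sqrt{a/n}$, except with probability $2e^{-a}$. Apply this to the first term, and conditionally on $\zeta$ to the second.

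On the event in (F3), all tests simultaneously satisfy $|\zeta|\le1+C\sqrt{d/n}$. Also $|\xi|\le3$. Every error is thus at most $C(\sqrt{a/n}+\sqrt{da}/n)\le s^2$, except with probability $4Me^{-a}+0.01=0.05$. □

## B Lower bounds

### B.1 From verification to testing

**Lemma B.1.** *Let $Q$ have a promised feature law and constant noise rate $\eta$ around a member of $\mathcal H_d$. Let $P$ be a random law with promised features, satisfying $\mathrm{OPT}_P\le\eta-\varepsilon-\gamma/2$ with probability at least $0.99$. If $\mathrm{TV}(\mathbb EP^{\otimes n},Q^{\otimes n})\le1/4$, then the verifier needs at least $n-C\gamma^{-2}$ examples.*

*Proof.* Run the verifier against the honest prover, generating the prover's data from $Q$. If there is an output, estimate its risk within $\gamma/8$ on $C\gamma^{-2}$ fresh examples, with failure probability at most $0.01$. Declare $Q$ if there is an output whose estimate is at least $\eta-\gamma/4$.

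Every predictor has $Q$-risk at least $\eta$, so completeness makes this declaration have probability at least $0.74$ under $Q$. Under the mixture, soundness bounds its probability by $0.27$. This gap is impossible with $n$ examples. □

### B.2 A known law

Assume $\varepsilon\le J_j(\mu)-\gamma$. Choose a frame $O$, a comparison, and a feasible allocation with gain at least $J_j(\mu)-\gamma/8$. Modify the allocation on a null set so that its constraints hold at every $u$.

Replace $e(u,z)$ by $\mathbb E\,e(u,\sqrt{1-\sigma^2}\,z+\sigma G)$. This preserves the constraints. Since the smoothing operator is self-adjoint, Lemma 2.2 shows that a small fixed $\sigma$ loses at most $\gamma/8$ of gain. The function

$$\theta=\frac{e-\eta}{\sqrt{\eta(1-\eta)}}$$

now has derivatives in $z$ through order four bounded by a constant independent of $\mu$.

Let $W\in\mathbb R^{d\times k}$ have independent $N(0,1/d)$ entries, and put $U=O^\top X$. Under $P_W$, draw $X\sim\mu$ and flip the label $f(T)$ with probability $e(U,W^\top X)$. Under $Q$, flip it with probability $\eta$.

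**The improvement survives.** Let $\Sigma$ be the $2\times2$ Gram matrix of $X/\sqrt d$ and an independent copy $\widetilde X/\sqrt d$. By (2.2),

$$\mathbb E\|\Sigma-I\|^4\le C/d^2.\tag{B.1}$$

Given $X,\widetilde X$, the pair $(W^\top X,W^\top\widetilde X)$ is Gaussian with covariance $\Sigma\otimes I_k$. Its total variation distance from the standard Gaussian is at most $C\|\Sigma-I\|$.

The $P_W$-risk of $g((OA+WB)^\top X)$ is $\mathbb E_X\psi(U,W^\top X)$, where $\psi=e-(2e-1)D\in[0,1]$. Its first two moments over $W$ are therefore within $O(d^{-1/2})$ of $\mathbb E\psi(U,G)$ and its square. Hence it concentrates at $\eta$ minus the gain.

Moreover, $OA+WB$ is within $o(1)$ of a frame with probability tending to one. By Lemma 2.2, for large $d$ we have $\mathrm{OPT}_{P_W}\le\eta-J_j(\mu)+\gamma/2$ with probability at least $0.99$.

**The mixture is undetectable.** For an independent copy $W'$, put

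$$F(W,W')=\mathbb E_X\big[\theta(U,W^\top X)\,\theta(U,W'^\top X)\big].$$

The likelihood ratios of $P_W$ and $P_{W'}$ have inner product $1+F$ in $L^2(Q)$. Consequently,

$$1+\chi^2\big(\mathbb EP_W^{\otimes n}\,\big\|\,Q^{\otimes n}\big)\le\mathbb Ee^{nF}\le e^{n\mathbb EF}\,\mathbb E\exp\big(2n^2|\nabla F|^2/d\big).\tag{B.2}$$

The last step is the Maurey–Pisier inequality $\mathbb Ee^{H-\mathbb EH}\le\mathbb Ee^{\pi^2|\nabla H|^2/8}$ for standard Gaussians [Pis86].

Since $\mathbb E\theta(u,G)=0$, we have $|\mathbb E_W\theta(U,W^\top X)|\le C\,\big||X|^2/d-1\big|$. Thus $\mathbb EF\le C/d$. Isotropy and the derivative bounds give $|\nabla F|\le C$ and $\|\nabla^2F\|_{\rm op}\le C$. For $j=0$, these estimates make (B.2) at most $1.01$ when $n\le c\sqrt d$.

For $j=1$, we also have $\mathbb E\nabla_z\theta(u,G)=\mathbb E[G\theta(u,G)]=0$. Expanding the squared gradient gives

$$\mathbb E|\nabla_WF|^2=\mathbb E\big[(X\cdot\widetilde X)\,a\,b\big],$$

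where

$$a=\mathbb E_W\big\langle\nabla_z\theta(U,W^\top X),\nabla_z\theta(\widetilde U,W^\top\widetilde X)\big\rangle,\qquad b=\mathbb E_W\big[\theta(U,W^\top X)\,\theta(\widetilde U,W^\top\widetilde X)\big].$$

Regard $a,b$ as functions of $\Sigma$. Differentiating a Gaussian expectation in its covariance applies two derivatives to the integrand. At $\Sigma=I$, the quantities $a$, $b$, and the first derivatives of $b$ all vanish, because each term has a factor $\mathbb E\theta$ or $\mathbb E\nabla_z\theta$.

Taylor's theorem gives $|a|\le C\|\Sigma-I\|$ and $|b|\le C\|\Sigma-I\|^2$. Since $|X\cdot\widetilde X|\le d\|\Sigma-I\|$, equation (B.1) and symmetry in $W,W'$ yield $\mathbb E|\nabla F|^2\le C/d$.

Thus $\sqrt d\,|\nabla F|$ is a $C$-Lipschitz function of the standard Gaussian $\sqrt d\,(W,W')$, with bounded second moment. Gaussian concentration gives $\mathbb Ee^{c_0d|\nabla F|^2}\le2$ for some $c_0>0$. By Jensen's inequality, (B.2) is at most $1.01$ when $n\le cd$. Lemma B.1 proves both known-law lower bounds. □

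### B.3 An unknown law

**Lemma B.2 (Hiding a heavy-tailed coordinate).** *Let $(U,Z)\in\mathbb R^{2k}\times\mathbb R^k$ have a density, with $\mathbb E|Z|^4\le C_k$. Let $E\in\{0,1\}$ satisfy $\mathbb P(E=1\mid U)=\eta$, and put $\beta=\mathbb E\,\big|\mathbb E[Z\mid U,E]\big|^2$.*

*Let $G$ be an independent standard Gaussian in dimension $q=d-2k$, and let $N$ be a uniform $q\times k$ frame. Write $Q$ for the law of $(U,G,E)$ and $P_N$ for the law of $(U,\ NZ+(I-NN^\top)G,\ E)$. If $d$ is large and $n\le c\min\{d,\sqrt d/\beta\}$, then*

$$\mathrm{TV}(\mathbb EP_N^{\otimes n},Q^{\otimes n})\le1/4.$$

*Proof.* Denote the observed middle components by $G_i$. Let $\Omega_N$ be the event $\sum_i|N^\top G_i|^4\le100C_kn$. It has $P_N^{\otimes n}$-probability at least $0.99$. Put

$$\mathcal L=\mathbb E_N\Big[\mathbf 1_{\Omega_N}\frac{dP_N^{\otimes n}}{dQ^{\otimes n}}\Big].$$

It suffices to show $\mathbb E_Q\mathcal L^2\le1.01$. Indeed, this gives $\mathbb E_Q|\mathcal L-1|\le\sqrt{0.03}$, and the discarded mass is at most $0.01$.

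For independent frames $N,N'$, write

$$\Theta=N^\top N',\qquad\rho=\|\Theta\|_{\rm op},\qquad\Delta=-\log\det(I-\Theta^\top\Theta)\ge\rho^2.$$

The density of $(N^\top G,N'^\top G)$ relative to two independent standard Gaussians is at most $\exp(\Delta/2+z^\top\Theta z')$. To see this, pass to singular coordinates of $\Theta$ and use

$$\frac{2\tau xy-\tau^2(x^2+y^2)}{2(1-\tau^2)}\le\tau xy\qquad(0\le\tau<1).$$

Let $Z_i,Z_i'$ be conditionally independent copies given $(U_i,E_i)$, and put $\xi_i=Z_i^\top\Theta Z_i'$. Expanding the square gives

$$\mathbb E_Q\mathcal L^2\le\mathbb E\Big[e^{n\Delta/2}\,\mathbf 1_\Omega\prod_ie^{\xi_i}\Big],$$

where $\Omega$ imposes the fourth-power bound on both samples.

On $\Omega$, we have $\sum_i\xi_i^2\le Cn\rho^2$. Given the frames, $\mathbb E\xi_i\le\beta\rho$ and $\mathbb E\xi_i^2\le C\rho^2$. The inequality $e^{x-x^2}\le1+x+x^2$, valid for all real $x$, now gives

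$$\mathbb E_Q\mathcal L^2\le\mathbb E\,e^{n\beta\rho+Cn\Delta}\le e^{n^2\beta^2/(4c_1d)}\,\mathbb E\,e^{(Cn+c_1d)\Delta}$$

for any $c_1>0$.

The variable $e^{-\Delta}$ has Wilks' distribution: it is a product of independent $\mathrm{Beta}((q-k-i+1)/2,\,k/2)$ variables, $1\le i\le k$. Their moments give $\mathbb Ee^{\lambda\Delta}\le e^{C\lambda/d}$ for $0\le\lambda\le d/8$. Choose $c_1$ small, and then $c$ small. □

To finish Theorem 3.1, suppose $\varepsilon\le J_j(\mathcal D)-\gamma$. Choose $\nu\in\mathcal D_{3k}$, a comparison, and a feasible allocation with gain at least $J_j(\mathcal D)-\gamma/2$. Draw $E$ with conditional mean $e(U,Z)$, and use the label $(-1)^Ef(T)$.

The feature laws of $Q$ and $P_N$ belong to $\mathcal D_d$, and $Q$ has constant noise $\eta$. Under $P_N$, the rule $g$ on the frame $\binom{A}{NB}$ has risk $\eta$ minus the gain. We have $\beta\le k$ when $j=0$ and $\beta=0$ when $j=1$. Lemmas B.1 and B.2 give the two lower bounds. □

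## C The Laplace threshold

Put $H_0(r)=2\min\{r,\eta\}-r$. Direct integration gives

$$I(\eta):=\int_0^\infty H_0(e^{-s}/2)\,ds=2\eta\Big(1+\log\frac1{2\eta}\Big)-\frac12.$$

Thus $I(\eta)\le0$ exactly when $\eta\le\eta_L$.

### C.1 Exponential profiles are extremal

Let $T,T'$ be nonproportional linear forms under a symmetric log-concave density. Write $p(t)$ for the density of $T$, and $w(t)$ for its subdensity on $\{T'<0\}$. Then $p(t)\le p(0)$.

The function $r=w/p(0)$ is integrable, log-concave, and continuous at zero, with $r(0)=1/2$. By symmetry, the event $\{\operatorname{sign}T\ne\operatorname{sign}T',\ |T|\in dt\}$ has mass $2w(t)\,dt$.

**Lemma C.1.** *Let $H$ be Lipschitz with $H(0)=0$, nondecreasing on $[0,r_0]$, and nonincreasing afterward, where $0<r_0<1/2$. For some $\lambda>0$,*

$$\int_0^\infty H(r(t))\,dt\le\lambda^{-1}\int_0^\infty H(e^{-s}/2)\,ds.$$

*Proof.* Let $t_0=\sup\{t\ge0:r(t)\ge r_0\}$, which is positive and finite. Choose $\lambda$ with $e^{-\lambda t_0}/2=r_0$. Log-concavity gives $r(t)\ge e^{-\lambda t}/2\ge r_0$ for $t<t_0$, and the reverse inequalities for $t>t_0$. In both cases, $H(r(t))\le H(e^{-\lambda t}/2)$. □

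### C.2 Dimension-independent verification up to $\eta_L$

The prover learns a halfspace $h=\operatorname{sign}T$ with disagreement at most $\varepsilon/8$ from the target. The VC bound shows that $O(d)$ examples suffice under any feature law.

Using $O(\varepsilon^{-2})$ examples, the verifier estimates

$$\mathbb E\big[(E_h-\eta)\mathbf 1\{|T|\le t\}\big]$$

within $\varepsilon/8$, simultaneously for all $t$. It accepts if all estimates are at most $\varepsilon/4$. The honest candidate passes. For any accepted candidate, all true values are at most $3\varepsilon/8$.

Fix a competitor $h'=\operatorname{sign}T'$ with $T'$ not proportional to $T$, and take $t_0$ from Lemma C.1 with $r_0=\eta$. In (2.1), bound $E_h\mathbf 1\{h\ne h'\}$ by $E_h$ inside the band $|T|\le t_0$, and by $\mathbf 1\{h\ne h'\}$ outside it. This gives

$$R(h)-R(h')\le\frac{3\varepsilon}4+2p(0)\Big[\int_0^{t_0}(2\eta-r)+\int_{t_0}^\infty r\Big].$$

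The bracket equals $\int_0^\infty H_0(r)$, which is nonpositive for $\eta\le\eta_L$ by Lemma C.1. For $h'=-h$, let $t\to\infty$ in the tests. This proves the $O(1)$ bounds in Theorem 4.1(3) and (4), without isotropy.

### C.3 Obstructions above $\eta_L$

Let $T,Z$ be independent Laplace variables of variance one. Compare $\operatorname{sign}T$ with $\operatorname{sign}(T\cos\theta+Z\sin\theta)$. Their conditional disagreement probability is

$$q(T)=\tfrac12e^{-\sqrt2|T|\cot\theta}.$$

Allocate the error budget $\eta$ to disagreement first, conditionally on $T$. The gain is $\mathbb EH_0(q(T))=(I(\eta)+o(1))\theta$. For $\eta>\eta_L$, fix a small $\theta$ that makes it positive, and call the allocation $e(T,Z)$.

**Known Laplace features.** For $2\le i\le d$, let $P_i$ flip $\operatorname{sign}X_1$ with probability $e(X_1,X_i)$. Relative to constant noise, distinct likelihood ratios have inner product $1$, and each has squared norm at most $2$. The uniform mixture therefore has $\chi^2$-divergence at most $2^n/(d-1)$. Lemma B.1 gives $\Omega(\log d)$. With part 1, this proves part 2.

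**Unknown isotropic features.** Let $\mathcal D^{\rm sym}$ be the closed family of symmetric isotropic log-concave laws. Complete $T$ to $U$ with an independent Gaussian. The allocation shows $J_0(\mathcal D^{\rm sym})>0$, so the cost is $\Omega(\sqrt d)$.

**Unknown covariance.** Replace $Z$ by $Z/\sqrt d$ in Lemma B.2. The features remain symmetric and log-concave, and a rescaled halfspace has the same gain. Now $\beta\le1/d$, so the cost is $\Omega(d)$. The VC bound matches it, proving part 4.

### C.4 The square-root phase is nonempty

It remains to show $J_1(\mathcal D^{\rm sym})=0$ for some $\eta>\eta_L$. Take a feasible allocation and condition on $U$. Put $q=\mathbb E[D\mid U]$ and $x=\mathbb E[eD\mid U]$.

The conditional law of $Z$ is centered and log-concave; rescale it to variance one. If $0<q<1/3$, disagreement is a half-line not containing zero, by (F1). The density bound, the first-moment constraint, and Cauchy–Schwarz give

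$$x^2/2\le\big|\mathbb E[ZeD\mid U]\big|=\big|\mathbb E[Ze(1-D)\mid U]\big|\le\sqrt{\eta-x}.$$

Hence $x\le\eta-b$, where $b=\eta^4/64$. In all cases,

$$x\le\min\{q,\ \eta-b(1-3q)_+\}.$$

This bound is concave in $q$, so it remains valid after conditioning only on $T$. Competitors proportional to $T$ have nonpositive gain. For the others, the notation of Appendix C.1 bounds the gain by

$$2\int_0^\infty\Big[2\min\{w,\ \eta p-b(p-3w)_+\}-w\Big]dt\le2p(0)\int_0^\infty H_1(r(t))\,dt,$$

where $H_1(r)=2\min\{r,\eta-b(1-3r)_+\}-r$. The inequality holds because the integrand is nondecreasing in $p$.

The function $H_1$ satisfies the hypotheses of Lemma C.1. It is at most $H_0$, and strictly smaller on $(\eta,1/3)$. Therefore $\int_0^\infty H_1(e^{-s}/2)\,ds<0$ at $\eta=\eta_L$, and by continuity slightly above it. At those rates, $J_1(\mathcal D^{\rm sym})=0$.

Finally, mixing an allocation with the constant $1$ shows that $J_1$ is nondecreasing in $\eta$. Scaling an allocation down shows that it is $2$-Lipschitz. Its zero set is thus an interval $(0,\eta_*]$ with $\eta_*>\eta_L$. The Gaussian belongs to $\mathcal D^{\rm sym}$, so $\eta_*\le\eta_\dagger$. Theorem 3.1 completes part 3. □
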